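# On the Value of Unrequested Content in Cache-Aided Delivery of Correlated Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** When files are correlated, a sender can shorten a coded multicast by using content that nobody requested, such as an older version or a similar file. We determine how much this can be worth. Call a scheme *direct* if its multicast codeword is a function of the requested files alone. Its cache placement is arbitrary. For $K$ receivers, $N$ memoryless files and uniform demands, we show that a direct scheme with $\alpha\ge2$ times the memory comes within a factor $O(1+\sqrt{\min\{K,N\}}/\alpha)$ of the optimal average rate on every library, static or dynamic. This factor is tight up to absolute constants for all $K$, $N$ and $\alpha\ge 2$. It is attained by a dynamic library, even if the sender may read every current file but not the caches. For $N=4K^2$ it is also attained by a static library of noisy copies. The main tool is a single-letter converse for direct schemes on libraries made of independent clusters of noisy copies. For binary symmetric noise, in a specified regime of many receivers and low noise, a Wyner–Ziv scheme meets this converse asymptotically.

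## I. Introduction

Coded multicast turns receiver caches into side information for a common transmission [2], [3]. For independent files, it is nearly optimal to combine pieces of the requested files only: under uniform demands, such schemes come within a factor $2.00884$ of the optimal rate [4].

Hassanzadeh, Tulino, Llorca and Erkip [1] proposed a different kind of delivery for correlated and changing libraries. Their correlation-aware cache-aided coded multicast (CA-CACM) scheme adds *virtual nodes* to the index coding conflict graph. These stand for packets that are correlated with a requested packet and may be sent in its place, followed by an uncoded refinement. Accordingly, their multicast encoder is given the whole current library and the contents of all caches.

This raises two questions. How much can any scheme gain by using unrequested content? And what is the best rate for a sender that cannot use it, for example because it fetches files on demand or has overwritten old versions? With one receiver, the Slepian–Wolf theorem shows that nothing is lost. We show that with many receivers, and any fixed memory advantage $\alpha\ge2$ for the restricted sender, the worst-case loss has order $\sqrt{\min\{K,N\}}$.

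### A. Related Work

The schemes in [5], [6] split a correlated library into common and private descriptions and then cache the descriptions. Near-optimality is proved in [6] for two files, and for three files with two receivers. Libraries made of independent shared blocks are treated in [7], [8], with converses under uncoded placement in [8]. Single-letter bounds for general sources appear in [9], [10]. In these works the sender has the source from which the caches were filled. The gap to optimality in [1] is bounded only for two files and two receivers.

Three works on uninformed senders are closest to ours. Laich and Wigger [11] show that knowing the side information of two lossless decoders can strictly reduce an encoder's rate. Kao, Maddah-Ali and Avestimehr [12] study index coding when the sender does not know which bits the receivers hold. Their converse, like ours, expresses this ignorance through a strong data processing inequality. Ghosh, Krishnan and Natarajan [13] study linear codes for refreshing uncoded caches after the server has lost the old file. In all three, the side information is prescribed. Our lower bounds must hold for every placement, including nonlinear ones designed to compensate for the sender's ignorance. We know of no earlier unbounded separation of this kind.

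Several ingredients are borrowed. The function in our converse is a form of the conditional entropy bound of Witsenhausen and Wyner [15], whose binary case is Mrs. Gerber's lemma [16]. Processing receivers in order and averaging over demands follows [14]. Our schemes use the multicast of [3] and classical binning [17]. The unrestricted scheme of Sec. III-B is an instance of the two-step approach of [5], [6], with memory shared between levels in the manner of [18].

### B. Contributions

All results concern the average rate under uniform demands, as the file length grows.

- For libraries made of independent clusters of noisy copies, we prove a single-letter lower bound on direct schemes with arbitrary placement (Theorem 1).
- We give a direct scheme that quantizes the requested files (Theorem 2). For binary symmetric noise, in the regime of Corollary 1, it determines the optimal direct rate including the leading constant.
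- We exhibit a static library with $N=4K^2$ on which a constant load is achievable, while every direct scheme needs a load of order $\sqrt K$ (Corollary 2). CA-CACM also needs at least that load, so it can be improved by a factor of order $\sqrt K$ (Remark 1).
- We exhibit a dynamic library on which not knowing the cache contents costs a factor of order $\sqrt{\min\{K,N\}}$ (Theorem 3).
- We show that no library has a gap of larger order once the direct scheme has at least twice the memory, and we determine how further memory reduces the gap (Theorem 4 and Corollary 3).

### C. Paper Organization

Sec. II defines the model, and Sec. III describes two schemes. Sec. IV states the bounds for the static and dynamic examples, and Sec. V treats arbitrary libraries. Secs. VI and VII discuss the results. The proofs are in the appendices.

## II. Network Model and Problem Formulation

We use the model of [1]. Alphabets are finite, logarithms are binary, and $[n]=\{1,\dots,n\}$. Bold capitals denote blocks of $F$ symbols. Throughout,
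$$\kappa=\min\{K,N\}.$$

The original files $\mathbf W_1,\dots,\mathbf W_N$ and their new versions $\mathbf V_1,\dots,\mathbf V_N$ consist of $F$ independent draws from a joint pmf. File $n$ is updated with probability $\pi_n$, independently of everything else. The current file $\mathbf U_n$ equals $\mathbf V_n$ if it was updated and $\mathbf W_n$ otherwise. Let $\sigma$ be the set of updated files.

In the caching phase, receiver $k$ stores an arbitrary function $Z_k$ of the original library, taking at most $2^{MF}$ values. In the delivery phase, a demand $\mathbf d$ is drawn uniformly from $[N]^K$. All terminals know $(\mathbf d,\sigma)$, whose description length does not grow with $F$. The sender multicasts a binary string $Y$, and receiver $k$ estimates $\mathbf U_{d_k}$ from $(Y,Z_k)$.

**Definition 1.** For each $(\mathbf d,\sigma)$, the codeword $Y$ is a function of

- $(\mathbf U_1,\dots,\mathbf U_N,Z_1,\dots,Z_K)$ in an *unrestricted* scheme, as in [1];
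- $(\mathbf U_1,\dots,\mathbf U_N)$ in a *blind* scheme;
- $(\mathbf U_{d_1},\dots,\mathbf U_{d_K})$ in a *direct* scheme.

In every class, placement and delivery are designed jointly. A blind or direct sender thus knows the caching functions but is not given their values.

**Definition 2.** The rate of a scheme is the expected length of $Y$ divided by $F$. A pair $(R,M)$ is achievable if some sequence of schemes with memory $M$ and $F\to\infty$ has limiting rate at most $R$ and vanishing error probability for every demand. The least rates in the closures of the three achievable regions are
$$R^*(M)\le R_{\rm bl}(M)\le R_{\rm dir}(M).$$

Our examples come from the two settings considered in [1].

**Static Setting: Clustered Libraries.** No file is updated, and $N=CG$. There are $C$ independent clusters. Cluster $c$ has a latent *base* $\mathbf A_c$ with i.i.d. symbols of law $p(a)$. Its files $\mathbf W_{c,1},\dots,\mathbf W_{c,G}$ are conditionally independent outputs of a memoryless channel $p(w|a)$ with input $\mathbf A_c$. For $(A,W)\sim p(a)p(w|a)$ with $H(W)>0$, define
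$$\Gamma(x)=\inf\{I(W;Q|A):\ Q-W-A,\ H(W|Q)\le x\},\qquad x\ge0, \tag{1}$$
$$\Lambda=\big(H(A)+\sqrt G\,H(W|A)\big)^2. \tag{2}$$
Here $Q-W-A$ denotes a Markov chain. The function $\Gamma$ is nonincreasing, vanishes for $x\ge H(W)$, and is convex by time sharing. Since $\Gamma(x)\ge H(W|A)-x=\Gamma(0)-x$, it is also continuous.

**Dynamic Setting: Spliced Libraries.** The files are independent and all are updated. Fix integers $L,q\ge2$. Each symbol of an original file has $L+2$ independent components $W^{(1)},\dots,W^{(L+2)}$, uniform on $[q]$. The new symbol is $V=W^{(J)}$. The index $J$ is independent of the original library, is drawn afresh for every file and position, and is given to no terminal. Its law is
$$P_1=P_2=\tfrac12\big(1-\tfrac1L\big),\qquad P_u=\tfrac1{L^2}\quad(3\le u\le L+2). \tag{3}$$
One may think of a video cut from two main takes and $L$ rarely used ones.

## III. Proposed Schemes

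**Motivating Example.** Suppose that receiver $k$ wants $\mathbf W_k=\mathbf A_k\oplus\mathbf N_k$. The bases are independent uniform binary blocks, and the $\mathbf N_k$ are independent Bernoulli($p$) noise blocks. Suppose that receiver $k$ holds $\mathbf N_k$ and every $\mathbf A_j$ with $j\ne k$. The single block $\bigoplus_j\mathbf A_j$ then serves everyone.

A direct sender cannot form this block. If it sends $\bigoplus_j\mathbf W_j$ instead, receiver $k$ is left with the noise $\bigoplus_{j\ne k}\mathbf N_j$, whose bits are almost unbiased when $Kp$ is large. Theorem 1 shows that, for suitable libraries and memory sizes, no placement and no encoding can avoid a cost of order $Kp$.

### A. Coded Multicast

For $\rho\in(0,1]$, a *$\rho$-partition* divides the $F$ positions into segments indexed by the sets $\mathcal T\subseteq[K]$. Segment $\mathcal T$ has relative length $\rho^{|\mathcal T|}(1-\rho)^{K-|\mathcal T|}$. The receivers in $\mathcal T$ are its *holders*, so each receiver holds a fraction $\rho$ of the positions.

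Suppose that, for each $k\notin\mathcal T$, receiver $k$ needs a message $m_{k,\mathcal T}$ of $r$ bits per position of segment $\mathcal T$, and that the holders of the segment know this message. As in [3], the sender transmits $\bigoplus_{k\in\mathcal S}m_{k,\mathcal S\setminus\{k\}}$ for every nonempty $\mathcal S\subseteq[K]$. This delivers all messages at rate
$$r\,\frac{1-\rho}{\rho}\big(1-(1-\rho)^K\big)\ \le\ r\,\frac{1-\rho}{\rho}. \tag{4}$$

### B. Delivery with Unrequested References

For a clustered library, we use two stages, each with its own partition.

1. *Bases.* The holders of each segment of a $\rho_1$-partition cache all bases on that segment, compressed to rate $H(A)$. Coded multicast gives each receiver the base of its requested file.
2. *Refinements.* The holders of each segment of a $\rho_2$-partition cache a Slepian–Wolf bin index of every file on that segment, at rate $H(W|A)$. Coded multicast gives each receiver the missing bin indices of its file, which it decodes using the base.

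The second stage is direct, because a bin index is a function of one file. The first stage is not direct in general.

### C. Direct Delivery by Quantization

Choose a test channel $Q-W-A$. In addition to the content above, every receiver caches a bin index of every base, on every segment of the $\rho_1$-partition, at rate $H(A|Q)$. The delivery in the first stage is replaced by the following steps, applied on each segment.

1. The sender quantizes each requested file to a $Q$-codeword. The index of the codeword has two parts, of rates $I(W;Q|A)$ and $I(A;Q)$.
2. The first parts are multicast uncoded. The holders know the bases, so they recover the complete indices by Wyner–Ziv decoding.
3. The second parts are delivered by coded multicast.
4. Each receiver that is not a holder decodes the base it needs from its $Q$-codeword and its cached bin index.

The refinement stage is unchanged.

## IV. Performance of Direct and Unrestricted Delivery

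### A. Static Library

**Theorem 1.** For every clustered library and every $M\ge0$,
$$R_{\rm dir}(M)\ \ge\ \sum_{k=1}^K\Gamma\Big(\frac MC+\frac{(k-1)M}{N}+\frac{(K-1)H(W)}{C}\Big). \tag{5}$$

*Proof.* See Appendix B.

**Theorem 2.** For every clustered library and every $m>0$,
$$R^*(Cm)\le\Lambda/m. \tag{6}$$
If $0<\gamma\le m-H(A|W)$, then
$$R_{\rm dir}(Cm)\le K\,\Gamma\big(m-H(A|W)-\gamma\big)+\Lambda/\gamma. \tag{7}$$

*Proof.* See Appendix C.

The bound (6) does not depend on $K$. In contrast, both (5) and (7) contain about $K$ times $\Gamma(m)$ when $K$ is small compared with $C$ and $G$ and the files are close to their bases. For binary files they meet. Let $h$ be the binary entropy function, with inverse taking values in $[0,1/2]$.

**Corollary 1.** Let $A$ be a uniform bit, and let $W$ be $A$ flipped with probability $p$. Fix $m\in(0,1)$ and put $\xi=h^{-1}(m)$. Consider any sequence of networks with
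$$p\to0,\qquad K/C\to0,\qquad K/G\to0,\qquad 1+G\,h(p)^2=o(Kp). \tag{8}$$
Then $R^*(Cm)=o(Kp)$, while
$$R_{\rm dir}(Cm)=(1+o(1))\,c(m)\,Kp,\qquad c(m)=(1-2\xi)\log\frac{1-\xi}{\xi}. \tag{9}$$

A larger alphabet gives the extremal order of the gap. In the terminology of [1], two files of equal entropy are $\delta$-correlated if $H(W|W')\le\delta H(W)$.

**Corollary 2.** Let $K\ge4$, $G=K$, $C=4K$, $q=\lceil6\sqrt K\rceil$ and $\ell=\log q$. Let $A$ be uniform on $[q]$. Let $W$ be a fresh uniform symbol with probability $\epsilon=1/(2\sqrt K)$, and let $W=A$ otherwise. Then files in the same cluster are $(2/\sqrt K)$-correlated, and for every $\alpha\ge1$,
$$R_{\rm dir}(K\ell)\ge\tfrac3{16}\sqrt K\,\ell,\qquad R^*(K\ell/\alpha)\le16\,\alpha\,\ell. \tag{10}$$

*Proof of Corollaries 1 and 2.* See Appendix C.

**Remark 1.** CA-CACM does not realize this gain, although it uses unrequested packets. Its caches hold packets of individual files, selected independently of their values. At $M=K\ell$ in Corollary 2, each cache holds at most $KF$ symbols. Successive decoding as in [14], conditioned on all bases, gives
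$$H(Y)\ge\sum_{k=1}^K H(\mathbf W_{d_k}\mid \mathbf A_{[C]},Z_{[k]},\mathbf W_{d_1},\dots,\mathbf W_{d_{k-1}})-o(F).$$
The conditioning reveals at most $2K^2F$ of the $4K^2F$ library symbols. Every other symbol contributes $H(W|A)\ge\epsilon\ell$. Averaging over demands gives a rate of at least $\sqrt K\,\ell/4$ for any delivery, against an optimum of at most $16\ell$.

### B. Dynamic Library

In the dynamic setting, the lower bound survives when the sender may read the entire current library.

**Theorem 3.** Let $\kappa\ge2$. Consider the spliced library with $L=\lceil\sqrt\kappa\rceil$ and $q\ge(L+2)^\kappa$, and put $\ell=\log q$. For every $\alpha\ge1$,
$$R_{\rm bl}\Big(\frac{N\ell}6\Big)\ge\frac{\sqrt\kappa}6\,\ell,\qquad R^*\Big(\frac{N\ell}{6\alpha}\Big)\le36\,\alpha\,\ell. \tag{11}$$

*Proof.* See Appendix D.

**Remark 2.** In Theorem 3, a new version has less entropy than the original. The dynamic guarantee in [1, Theorem 2] concerns versions of equal entropy, and a direct scheme suffices to meet it. Normalize so that $H(V)=H(W)=1$ and $H(V|W)\le\delta$. Cache the original files on an $(M/N)$-partition. For each distinct requested file that was updated, multicast a bin index of rate $\delta$ on every segment. The holders then know the current versions, and (4) applies with $r=1$. The total is the decentralized rate of [3] plus $\delta$ times the expected number of distinct updated requests. These are the two terms bounded in [1].

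## V. Performance of Direct Delivery for Arbitrary Libraries

The next theorem converts any scheme into a direct one. The resulting scheme has the same two components as CA-CACM, namely a coded segment and uncoded refinements. Its references are built from the caches of the given scheme.

**Theorem 4.** For every joint pmf of the original and new files, all update probabilities, every $M\ge0$ and every integer $a\ge1$,
$$R_{\rm dir}(2aM)\le2\Big(1+\frac{\sqrt\kappa}a\Big)R^*(M). \tag{12}$$

*Proof.* See Appendix E.

**Corollary 3.** For given $K$, $N$ and $\alpha\ge2$, let $\beta$ be the least number such that $R_{\rm dir}(\alpha M)\le\beta R^*(M)$ for all libraries and all $M$. Then
$$\max\Big\{1,\ \frac{\sqrt{\min\{K,N\}}}{216\,\alpha}\Big\}\ \le\ \beta\ \le\ 2+\frac{8\sqrt{\min\{K,N\}}}{\alpha}. \tag{13}$$
The same bounds hold with $R_{\rm bl}$ in place of $R_{\rm dir}$. For $R_{\rm dir}$ and $N=4K^2$, they also hold when only static libraries are allowed.

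*Proof.* For the upper bound, use (12) with $a=\lfloor\alpha/2\rfloor\ge\alpha/4$. Taking $M=0$ gives $\beta\ge1$, which settles the lower bound when $\kappa<4$. Otherwise use (11), or (10) in the static case. ∎

## VI. Numerical Values and Discussion

The conditions (8) hold, for example, when $p=K^{-2/3}$ and $C=G=\lceil K^{5/4}\rceil$. Then $\Lambda\to1$, and Theorem 2 and Corollary 1 give the following values as $K\to\infty$.

| Memory per cluster $m$ | $R_{\rm dir}$, to leading order | Upper bound on $R^*$ |
|---|---|---|
| $1/4$ | $4.15\,K^{1/3}$ | $4+o(1)$ |
| $1/2$ | $2.35\,K^{1/3}$ | $2+o(1)$ |
| $3/4$ | $1.07\,K^{1/3}$ | $4/3+o(1)$ |

Sending a lossless uncoded refinement for each request would cost $Kh(p)$. Quantization therefore saves a factor of order $\log(1/p)$ on that term, and (9) shows that no direct scheme saves more.

The penalty arises because the common part of a cluster cannot be extracted from a single file. If $A$ is a function of $W$, as for an explicitly shared block, then the scheme of Sec. III-B is already direct.

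The constants in (10), (11) and (13) are not optimized, and these separations are asymptotic. At equal memory, (10) shows a gap only once $K$ exceeds about $7300$. We have not determined the worst-case gap at equal memory, where our lower bounds apply but Theorem 4 does not. The worst static library with $N$ much smaller than $K^2$ also remains open.

## VII. Conclusion

For memoryless libraries and uniform demands, restricting the codeword to the requested files costs a worst-case factor $\Theta(1+\sqrt{\min\{K,N\}}/\alpha)$ when the restricted scheme has $\alpha\ge2$ times the memory. This determines, up to constants, the largest gain available from the unrequested references introduced in [1]. For changing content, a sender that discards old versions and keeps no record of the cache contents can lose all of this gain.

## Appendix A: Two Lemmas

We use two consequences of the chain rule.

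- **(F1)** If $X$ and $S$ are independent given $T$, then $I(X;Z|T)\le I(X;Z|T,S)$.
- **(F2)** If $X_1,\dots,X_n$ are independent given $T$, then $\sum_iI(X_i;Z|T)\le H(Z)$.

Entropies are computed for fixed $(\mathbf d,\sigma)$, and $\mathbb E$ averages over these. A binary string of mean length $\lambda$ has entropy at most $\lambda+\log(e(1+\lambda))$. Together with Fano's inequality, this shows that a sequence of schemes achieving rate $R$ satisfies
$$\mathbb E\,H(Y)\le FR+o(F),\qquad \mathbb E\,H(\mathbf U_{d_k}|Y,Z_k)=o(F). \tag{14}$$
Our lower bounds are continuous in $M$, so they extend to the closure in Definition 2.

The first lemma is the tensorization property of [15]. We include its proof.

**Lemma 1.** Let $(\mathbf A,\mathbf X)$ consist of $F$ independent copies of $(A,W)$, and let $Q-\mathbf X-\mathbf A$. Then
$$I(\mathbf X;Q|\mathbf A)\ge F\,\Gamma\big(H(\mathbf X|Q)/F\big).$$

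*Proof.* Put $Q_i=(Q,X^{i-1})$, so that $Q_i-X_i-A_i$ and $I(\mathbf X;Q)=\sum_iI(X_i;Q_i)$. The chain $A^{i-1}-X^{i-1}-(Q,A_i)$ gives
$$I(\mathbf A;Q)=\sum_iI(A_i;Q,A^{i-1})\le\sum_iI(A_i;Q_i).$$
Therefore
$$I(\mathbf X;Q|\mathbf A)=I(\mathbf X;Q)-I(\mathbf A;Q)\ge\sum_iI(X_i;Q_i|A_i)\ge\sum_i\Gamma\big(H(X_i|Q_i)\big).$$
Since $\sum_iH(X_i|Q_i)=H(\mathbf X|Q)$, convexity completes the proof. ∎

The second lemma underlies both converses. It makes no assumption on the caches.

**Lemma 2.** Let $\mathcal S\subseteq[K]$. Let the pairs $(\mathbf A_k,\mathbf X_k)$, $k\in\mathcal S$, be distributed as in Lemma 1, and let these pairs and a variable $O$ be mutually independent. Let $Y$ be a function of $(\mathbf X_{\mathcal S},O)$. Write $E_j=\big(O,(\mathbf A_i,\mathbf X_i)_{i\in\mathcal S\setminus\{j\}}\big)$. For arbitrary random variables $Z_k$, define
$$\Delta_k=H(\mathbf X_k|Y,Z_k)+I(\mathbf X_k;Z_k|E_k)+\sum_{j\in\mathcal S,\ j<k}I(\mathbf X_j;Z_k|\mathbf A_j,E_j). \tag{15}$$
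Then
$$H(Y)\ge F\sum_{k\in\mathcal S}\Gamma(\Delta_k/F). \tag{16}$$

The second term of (15) measures what cache $k$ knows about its own request. The sum measures what it knows about the noise in the earlier requests.

*Proof.* All indices range over $\mathcal S$. Put $B_k=(\mathbf A_{<k},\mathbf X_{>k},O)$. Then
$$H(Y)\ge I(\mathbf X_{\mathcal S};Y|\mathbf A_{\mathcal S},O)=\sum_kI(\mathbf X_k;Y|\mathbf A_{\mathcal S},\mathbf X_{>k},O)=\sum_kI(\mathbf X_k;Y,B_k|\mathbf A_k).$$
In the last step, $\mathbf A_{>k}$ can be dropped because, given $\mathbf X_{>k}$, it is independent of all the other variables in the term. Also, $B_k$ is independent of $(\mathbf A_k,\mathbf X_k)$.

The pair $(Y,B_k)$ is a function of $\mathbf X_k$ and $E_k$, and $E_k$ is independent of $(\mathbf A_k,\mathbf X_k)$. Hence $(Y,B_k)-\mathbf X_k-\mathbf A_k$. Lemma 1 now gives
$$H(Y)\ge F\sum_k\Gamma\big(H(\mathbf X_k|Y,B_k)/F\big).$$

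As $\Gamma$ is nonincreasing, it remains to show that $H(\mathbf X_k|Y,B_k)\le\Delta_k$. Since $Y$ is a function of $(\mathbf X_{\le k},B_k)$,
$$\begin{aligned}
H(\mathbf X_k|Y,B_k)&\le H(\mathbf X_k|Y,Z_k)+I(\mathbf X_k;Z_k|Y,B_k)\\
&\le H(\mathbf X_k|Y,Z_k)+I(\mathbf X_{\le k};Z_k|B_k)\\
&=H(\mathbf X_k|Y,Z_k)+\sum_{j\le k}I(\mathbf X_j;Z_k|\mathbf A_{<k},\mathbf X_{>j},O).
\end{aligned}$$
For $j=k$, the conditioning is a function of $E_k$. For $j<k$, it consists of $\mathbf A_j$ and a function of $E_j$. By (F1), each summand is at most the corresponding term of (15). ∎

## Appendix B: Proof of Theorem 1

Fix a direct scheme and a demand. Let $\mathcal S$ be the set of receivers whose cluster is requested by no other receiver. For $k\in\mathcal S$, let $\mathbf X_k$ be the file requested by $k$, paired with its base. Let $O$ collect the files requested by the receivers outside $\mathcal S$. The hypotheses of Lemma 2 hold.

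Set $x_k=\Delta_k/F$ for $k\in\mathcal S$, and $x_k=H(W)$ otherwise. Since $\Gamma(H(W))=0$, (16) and Jensen's inequality give
$$\frac1F\,\mathbb E\,H(Y)\ge\sum_{k=1}^K\Gamma(\mathbb Ex_k). \tag{17}$$

To bound $\mathbb Ex_k$, fix $j\le k$ and all requests other than $d_j$. Call a cluster *free* if none of these requests lies in it. Then $j\in\mathcal S$ exactly when $d_j=(c,g)$ with $c$ free. Let $T$ consist of the bases and files of all clusters that are not free. It does not depend on $d_j$, and $E_j$ is a function of $T$ whenever $j\in\mathcal S$.

Consider first $j=k$. By (F1), the second term of (15) is at most $I(\mathbf W_{c,g};Z_k|T)$. For each fixed $g$, the files $\mathbf W_{c,g}$ with $c$ free are independent given $T$. By (F2), the average of this term over $d_k$, counted as zero when $k\notin\mathcal S$, is at most
$$\frac1N\sum_{g=1}^G\sum_{c\text{ free}}I(\mathbf W_{c,g};Z_k|T)\le\frac{GMF}N=\frac{MF}C.$$

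Next let $j<k$. By (F1), the $j$th summand of (15) is at most $I(\mathbf W_{c,g};Z_k|T')$, where $T'$ consists of $T$ and all $C$ bases. Given $T'$, all files in free clusters are independent, including files in the same cluster. By (F2), the average over $d_j$, counted as zero when $j\notin\mathcal S$, is at most $MF/N$.

Finally, $\mathbb P(k\notin\mathcal S)\le(K-1)/C$. With (14), we obtain
$$\mathbb Ex_k\le\frac MC+\frac{(k-1)M}N+\frac{(K-1)H(W)}C+o(1).$$
Substituting in (17) and letting $F\to\infty$ proves (5). ∎

## Appendix C: Proofs of Theorem 2 and Its Corollaries

### A. Theorem 2

We use the following standard facts [17, Chs. 10 and 11]. They hold for i.i.d. blocks and every $\eta>0$, with vanishing error probability.

- *Slepian–Wolf.* A random bin index of $\mathbf X$ at rate $H(X|S)+\eta$, together with $\mathbf S$, determines $\mathbf X$.
- *Wyner–Ziv and Wyner–Ahlswede–Körner.* If $Q-W-A$, joint typicality encoding of $\mathbf W$ with a random $Q$-codebook yields a two-part index, with rates at most $I(W;Q|A)+\eta$ and $I(A;Q)$. The first part and $\mathbf A$ determine the whole index. The whole index and a random bin index of $\mathbf A$ at rate $H(A|Q)+\eta$ determine $\mathbf A$.

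The two conclusions of the second fact concern the same random codebook and encoder, so they hold simultaneously. We apply these codes separately on each of the finitely many segments. The terms $\eta$ disappear in the closure.

The bases need not be functions of the library. The sender draws them from their conditional law given the library, using an independent seed. We then fix the seed and the codebooks so that the sum of the error probabilities over all demands is at most its mean.

In the scheme of Sec. III-B, take
$$\rho_1=\min\{1,m/\sqrt\Lambda\},\qquad\rho_2=\min\{1,m/\sqrt{G\Lambda}\}.$$
The memory per cluster is $\rho_1H(A)+\rho_2GH(W|A)\le m$. By (4), the rate is at most
$$H(A)\frac{1-\rho_1}{\rho_1}+H(W|A)\frac{1-\rho_2}{\rho_2}\le\frac{\sqrt\Lambda}m\big(H(A)+\sqrt G\,H(W|A)\big)=\frac\Lambda m.$$
This proves (6).

For (7), use the scheme of Sec. III-C, with $\gamma$ replacing $m$ in $\rho_1$ and $\rho_2$. Take any $Q$ with $H(W|Q)\le m-H(A|W)-\gamma$. The memory per cluster is at most
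$$\gamma+H(A|Q)\le\gamma+H(W|Q)+H(A|W)\le m.$$
The uncoded parts cost at most $KI(W;Q|A)$. Since $I(A;Q)\le H(A)$, the two coded stages cost at most $\Lambda/\gamma$. Taking the infimum over $Q$ proves (7). ∎

### B. Corollary 1

Here $I(W;Q|A)=H(A|Q)-H(W|Q)$. For $x\in[0,1]$, put $\xi_x=h^{-1}(x)$ and $f(x)=h\big(\xi_x+p(1-2\xi_x)\big)$. Mrs. Gerber's lemma [16] states that $f$ is convex and that $H(A|Q)\ge f(H(W|Q))$. Equality holds when $Q$ is obtained from $W$ through a binary symmetric channel.

The function $f(x)-x$ is convex, nonnegative and zero at $1$, so it is nonincreasing. Hence
$$\Gamma(x)=f(x)-x=p\,c(x)+O(p^2),$$
uniformly on compact subsets of $(0,1)$.

By (8), every argument of $\Gamma$ in (5) is $m+o(1)$. This gives the lower bound in (9). Also, $\Lambda\le2(1+Gh(p)^2)=o(Kp)$ and $H(A|W)=h(p)\to0$. Applying (7) with $\gamma=\sqrt{\Lambda/(Kp)}\to0$ gives the upper bound. The claim about $R^*$ follows from (6). ∎

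### C. Corollary 2

The pair $(A,W)$ is exchangeable. Since $q\ge e/\epsilon$,
$$H(A|W)=H(W|A)\le\epsilon\ell+h(\epsilon)\le\epsilon\ell+\epsilon\log(e/\epsilon)\le2\epsilon\ell.$$
Two files in a cluster therefore satisfy $H(W|W')\le H(W|A)+H(A|W')\le2\ell/\sqrt K$. Also $\Lambda\le4\ell^2$, and (6) with $m=\ell/(4\alpha)$ gives the second bound in (10).

By exchangeability, $A$ can be generated from $W$ by tossing an independent coin and substituting a fresh symbol with probability $\epsilon$. Conditioning on the coin shows that $I(A;Q)\le(1-\epsilon)I(W;Q)$ whenever $Q-W-A$. Thus $\Gamma(x)\ge\epsilon(\ell-x)$, and (5) gives
$$R_{\rm dir}(K\ell)\ge\epsilon\ell\sum_{k=1}^K\Big(1-\frac14-\frac{k-1}{4K}-\frac14\Big)\ge\frac38\epsilon K\ell=\frac3{16}\sqrt K\,\ell.\qquad∎$$

## Appendix D: Proof of Theorem 3

### A. Lower Bound for Blind Schemes

A *site* $s=(n,i)$ is position $i$ of file $n$. Write $J$ and $V$ for the collections of all indices $J_s$ and all new symbols $V_s$. The subscript $-s$ omits site $s$. The symbols $V_s$ are i.i.d. uniform and independent of $J$.

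Define $A_s=(J_s,V_s)$ if $J_s\le2$, and $A_s=(J_s,*)$ otherwise. The channel from $V_s$ to $A_s$ erases its input with probability $1/L$. For this pair, (1) therefore becomes
$$\Gamma(x)=\max\{\ell-x,0\}/L. \tag{18}$$

Fix a receiver $k$, and define
$$z_{s,u}=I\big(W_s^{(u)};Z_k\,\big|\,J_{-s},V_{-s}\big).$$
We first show that
$$\sum_{s,u}(1-P_u)\,z_{s,u}\le MF. \tag{19}$$
Given $(J,V)$, the unselected components $W_s^{(u)}$ with $u\ne J_s$ are independent, and the selected ones are constant. By (F2), $\sum_{s,u}I(W_s^{(u)};Z_k|J,V)\le MF$. Moreover, $J_s$ is independent of the original library and $J_{-s}$, which together determine $Z_k$ and $V_{-s}$. Hence
$$I\big(W_s^{(u)};Z_k|J,V\big)=\sum_{u'\ne u}P_{u'}\,I\big(W_s^{(u)};Z_k\,\big|\,J_{-s},V_{-s},W_s^{(u')}\big)\ge(1-P_u)z_{s,u},$$
where the inequality is (F1). This proves (19).

Now put
$$\phi_{k,n}=\sum_{i=1}^F\sum_uP_u\,z_{(n,i),u},\qquad\psi_{k,n}=\sum_{i=1}^F\sum_{u\ge3}P_u\,z_{(n,i),u}.$$
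By (3), $P_u\le1-P_u$ for every $u$, and $P_u=(1-P_u)/(L^2-1)$ for $u\ge3$. Thus (19) gives
$$\sum_n\phi_{k,n}\le MF,\qquad\sum_n\psi_{k,n}\le\frac{MF}{L^2-1}. \tag{20}$$

For a given demand, let $\mathcal S$ contain the receivers $k\le\kappa$ with $d_k\notin\{d_1,\dots,d_{k-1}\}$. Apply Lemma 2 with $\mathbf X_k=\mathbf V_{d_k}$, paired with the block $\mathbf A_k=(A_{(d_k,i)})_{i\le F}$. Let $O$ consist of all other current files. A blind codeword is a function of $(\mathbf X_{\mathcal S},O)$, as required.

Expand the mutual informations in (15) site by site, and enlarge the conditioning by (F1). This gives
$$I(\mathbf X_k;Z_k|E_k)\le\sum_{s\text{ in file }d_k}I(V_s;Z_k|J,V_{-s})=\phi_{k,d_k},$$
$$I(\mathbf X_j;Z_k|\mathbf A_j,E_j)\le\sum_{s\text{ in file }d_j}I(V_s;Z_k|A_s,J_{-s},V_{-s})=\psi_{k,d_j}.$$
Each request is uniform, and $\mathbb P(k\in\mathcal S)\ge1-(k-1)/N$ for $k\le\kappa$. Combining (14), (16), (18) and (20),
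$$R_{\rm bl}(M)\ge\frac1L\sum_{k=1}^\kappa\Big[\Big(1-\frac{k-1}N\Big)\ell-\frac MN\Big(1+\frac{k-1}{L^2-1}\Big)\Big]\ge\frac\kappa{2L}\Big(\ell-\frac{3M}N\Big).$$
The last step uses $\kappa\le N$ and $\kappa\le L^2$. Finally, $L\le\sqrt{2\kappa}$ for $\kappa\ge2$. At $M=N\ell/6$, the bound is at least $\sqrt\kappa\,\ell/(4\sqrt2)\ge\sqrt\kappa\,\ell/6$.

### B. Rate of an Unrestricted Scheme

Let $\rho_1=1/(18\alpha)$ and $\rho_2=\rho_1/L$. Cache components $1$ and $2$ of all files on a $\rho_1$-partition. Cache the other $L$ components on a $\rho_2$-partition. The memory is $N\ell(2\rho_1+L\rho_2)=N\ell/(6\alpha)$.

Suppose first that the sender knows $J$. It makes three transmissions.

1. It multicasts the indices $J_s$ of the distinct requested files, at rate at most $\kappa\log(L+2)\le\ell$.
2. It delivers the requested symbols with $J_s\le2$ by coded multicast on the first partition. The messages are padded to rate $\ell$.
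3. It delivers the remaining requested symbols by coded multicast on the second partition. By the law of large numbers, these fit into messages of rate $(1/L+o(1))\ell$ with probability tending to one.

After the first transmission, the holders can form the messages of the other two. By (4), the codeword has a fixed length, with limiting rate at most
$$\ell+\ell\Big(\frac1{\rho_1}-1\Big)+\frac{\ell}{L\rho_2}=36\alpha\ell.$$

The actual sender is not given $J$, but it has the current files and all caches. It can run the $K$ decoders on every string of this length, and send one on which they all succeed if there is one. Its error probability is no larger than that of the sender who knows $J$. ∎

## Appendix E: Proof of Theorem 4

Take a scheme of length $F$ from a sequence of unrestricted schemes achieving $(R,M)$. Define
$$b(\mathbf d,\sigma)=H(Y)+\sum_{k=1}^KH(\mathbf U_{d_k}|Y,Z_k).$$
By (14), $\mathbb Eb\le FR+o(F)$. For every set $\mathcal K$ of receivers,
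$$H\big((\mathbf U_{d_k})_{k\in\mathcal K}\,\big|\,Z_{\mathcal K}\big)\le b(\mathbf d,\sigma). \tag{21}$$

### A. References

Form a *supersymbol* from $K!$ consecutive blocks of length $F$, indexed by the permutations $\tau$ of $[K]$. Given $\sigma$, the blocks are i.i.d., and so are successive supersymbols. Let $\bar U_n$ be the content of current file $n$ in one supersymbol.

For an integer $s\ge1$, let $T_s$ collect, from each block $\tau$, the cache contents that the given scheme assigns to receivers $\tau(1),\dots,\tau(\min\{s,K\})$. Then $T_s$ is a function of the original library and occupies at most $sM\,K!\,F$ bits. Put
$$r=r(\mathbf d,\sigma)=\sum_\tau b(\mathbf d\circ\tau,\sigma),\qquad\text{so that}\qquad\mathbb Er=K!\,\mathbb Eb.$$
We claim that every set $\mathcal N$ of at most $s$ requested files satisfies
$$H(\bar U_{\mathcal N}|T_s)\le r. \tag{22}$$
Choose a permutation $\nu$ such that $\mathcal N\subseteq\{d_{\nu(k)}:k\le\min\{s,K\}\}$. In block $\tau$, apply (21) to the demand $\mathbf d\circ\nu\circ\tau^{-1}$, under which receiver $\tau(k)$ requests $d_{\nu(k)}$. As $\tau$ varies, $\nu\circ\tau^{-1}$ runs through all permutations. Summing over $\tau$ proves (22).

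### B. Placement

Let $t=\lceil\sqrt\kappa\rceil$, and consider files made of many supersymbols. Every receiver stores $T_a$ for all supersymbols. On a $(1/t)$-partition of the supersymbols, the holders also store $T_{at}$. The memory is at most $aM+atM/t=2aM$.

### C. Delivery

Build a set $\mathcal G$ of requested files greedily. At each step, add a file of largest conditional entropy given $T_a$ and the files already chosen. Stop after $a$ steps, or earlier if no requested file remains. By (22), the selected conditional entropies sum to at most $r$. If a requested file $n$ remains, then $H(\bar U_n|T_a,\bar U_{\mathcal G})$ is at most each of these $a$ entropies. Hence, for every $k$,
$$H(\bar U_{d_k}|T_a,\bar U_{\mathcal G})\le r/a. \tag{23}$$

The sender makes three transmissions, each formed from Slepian–Wolf bin indices of requested files. Rates are per supersymbol, up to an arbitrarily small excess.

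1. It multicasts a bin index of the files in $\mathcal G$ at rate $r$. By (22), every receiver decodes them using $T_a$.
2. On each segment, it multicasts a bin index of all requested files at rate $\lceil\kappa/(at)\rceil r$. The requested files split into at most $\lceil\kappa/(at)\rceil$ sets of size at most $at$. By (22), the holders decode all of them on that segment using $T_{at}$.
3. For $k\notin\mathcal T$, let $m_{k,\mathcal T}$ be a bin index of file $d_k$ on segment $\mathcal T$, at rate $r/a$. The holders can now compute it, so coded multicast delivers these messages at rate at most $(t-1)r/a$. By (23), receiver $k$ decodes its remaining segments.

The set $\mathcal G$ and all rates depend only on $(\mathbf d,\sigma)$ and the source statistics. The scheme is therefore direct. Its rate per supersymbol is at most
$$r\Big(1+\Big\lceil\frac\kappa{at}\Big\rceil+\frac{t-1}a\Big)\le2r\Big(1+\frac{\sqrt\kappa}a\Big).$$
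For fixed $F$, its error probability vanishes as the number of supersymbols grows. Averaging over $(\mathbf d,\sigma)$, dividing by $K!\,F$, letting $F\to\infty$ and taking closures proves (12). ∎
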